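# An area law for fertile valleys in warm-started variational quantum simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

In iterative variational quantum simulation, the best minimum of the loss can jump far from the warm start. Puig, Drudis, Thanasilp and Holmes asked whether reaching it requires crossing the barren plateau, or whether a fertile valley leads there. We show that the answer obeys an area law. We consider fidelity losses with an arbitrary pure target, and circuits with a product input and independent angles, whose gates have bounded size and are preceded by trainable single-qubit rotations. If the circuit has cutwidth $w$, any two parameter settings whose fidelities sum to at least a fixed constant above one are joined by a path on which the fidelity stays above $2^{-O(w+1)}$. On a chain at logarithmic depth, every jump after a short time-step is therefore bridged by a path of polynomial length, with inverse-polynomial loss variance around each of its points. The loss need not be monotone along this path. Both the fidelity threshold and the linear exponent are optimal. For $n$ qubits on a $d$-dimensional lattice, with depth $D$ and gate size above fixed constants, the lowest fidelity on the best path is $2^{-\Theta(\min\{n,Dn^{1-1/d}\})}$ in the worst case. Finally, we consider optimizers that see the target only through the loss and have unlimited classical computation. Their worst-case shot cost for approximating the global minimum from a warm start is exponential in the light-cone volume instead.

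## I. Introduction

On a barren plateau, the loss of a variational quantum algorithm is exponentially flat at almost every parameter setting [1, 2]. Warm starts aim to keep the optimizer in the small part of the landscape where the loss can be resolved. They occur naturally when a time evolution is compressed step by step into a fixed circuit [3], since each solution initializes the next problem.

Puig, Drudis, Thanasilp and Holmes proved that this scheme has substantial loss variance, and is approximately convex, near each initialization [4]. They also observed that a better minimum can appear far outside this region. In a ten-qubit example they found a *fertile valley*, a route to the new minimum that avoids the plateau. Whether such routes exist in large systems was their main open question.

Later guarantees also concern the neighborhood of a point or of a tracked minimum [5–7]. Ref. [6] points to a complexity-theoretic obstruction in worst-case ground-state problems, and asks how common fertile valleys are and whether they can be encouraged by design. Paths between minima have been found numerically [8–10]. Connectivity has also been derived on the reachable Lie group, assuming that the near-optimal set is connected and that no critical values intervene [11]. We know of no earlier general guarantee of a path between distant minima of an underparameterized circuit.

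Here we prove one. The design requirement is that every gate be preceded by trainable single-qubit rotations, as in a standard hardware efficient ansatz. The fidelity that must be given up between two good solutions is then controlled by the number of wires crossing a cut that sweeps through the circuit. The bound does not depend on the number of qubits, the distance between the solutions or the target. For circuits of two-qubit Pauli rotations, the number of wires can be replaced by the total entangling angle, so arbitrary depth is allowed.

We then construct minima jumps that match the exponent of the wire bound, up to a constant factor, in every lattice dimension. Lastly, we separate the existence of a valley from the number of shots needed to find the new minimum. These are governed by different geometric quantities, and both are favorable on a chain at logarithmic depth.

## II. Preliminaries

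### A. Iterative compression and dressed circuits

Let $|\psi(\theta)\rangle=U(\theta)|0\rangle^{\otimes n}$. For a pure target $|\phi\rangle$ we study

$$\mathcal L(\theta)=1-F(\theta),\qquad F(\theta)=|\langle\phi|\psi(\theta)\rangle|^2. \tag{1}$$

In iterative compression, $|\phi\rangle=e^{-iH\delta t}|\psi(\theta^*)\rangle$, where $\theta^*$ is the previous solution. Write $\lambda_{\max}=\|H\|$. Since $\cos x\ge1-x^2/2$,

$$\delta t\le\frac1{2\lambda_{\max}}\quad\Longrightarrow\quad F(\theta^*)\ge\frac34. \tag{2}$$

This is the range of time-steps used for the variance bound of Ref. [4].

The circuit is a sequence of *blocks*, and every qubit belongs to at least one. A block is a product of fixed unitaries and at most $p$ rotations $e^{-i\theta_i\sigma_i}$, with $\sigma_i=\sigma_i^\dagger$ and $\sigma_i^2=\mathbb 1$. The $M$ angles are independent and are taken modulo $\pi$. We treat $p$ as a constant.

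**Definition 1 (Dressed ansatz).** An ansatz is *dressed* if every block begins by applying $e^{-iaY}$ and then $e^{-ibZ}$ to each of its qubits, with separate trainable angles. These rotations count towards $p$.

A circuit of CZ gates with $Y$ and $Z$ rotations on every wire is dressed, with $p=4$. Any circuit of bounded-size gates can be dressed by adding rotations, and setting these to zero recovers the original landscape.

A *wire* joins two consecutive blocks on the same qubit. Given any ordering of the blocks, take the largest number of wires joining an initial segment to its complement. The *cutwidth* $w$ is the minimum of this number over orderings.

A *local ansatz of depth $D$* has $D$ layers of disjoint blocks, each acting on connected sites of a $d$-dimensional cubic lattice of side $n^{1/d}$. Ordering the blocks by time or by position gives

$$w\in O\big(\min\{n,\,Dn^{1-1/d}\}\big). \tag{3}$$

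### B. Barren plateaus and fertile valleys

Every dressed ansatz has a barren plateau. Averaging the first rotations makes the input maximally mixed, so $\mathrm{Var}[\mathcal L]\le\mathbb E[F]=2^{-n}$ over the full landscape.

The fidelity determines whether a given point lies on the plateau. On the one hand, $|\partial_i\mathcal L|\le2\sqrt F$. On the other hand, we have the following bound, where $\mathcal D(\theta,r)$ is the uniform distribution on the hypercube of half-width $r$ around $\theta$.

**Proposition 1 (Fidelity implies variance).** For every dressed ansatz, every $\theta$ and every $r\le1/\sqrt M$,

$$\mathrm{Var}_{\mathcal D(\theta,r)}[\mathcal L]\ge c\,r^4F(\theta)^2,$$

where $c>0$ is an absolute constant.

This is the type of guarantee used in Refs. [4, 5]. The proof is in Appendix A.

**Definition 2 (Valley).** A *valley with floor $f$* is a continuous path in parameter space along which $F\ge f$. It is *fertile* if $f\in\Omega(1/\mathrm{poly}(n))$. A *move* is a part of a path on which a single angle changes, by at most $\pi$.

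For polynomial $M$, every point of a fertile valley thus has inverse-polynomial loss variance around it. We do not require the valley to be a gradient flow. Theorem 3 will show that a monotone path can fail to exist even at constant cutwidth.

## III. Main Results

### A. Overview of analysis

Changing all angles at once lets small local errors multiply into an exponentially small fidelity. We instead sweep a domain wall through the circuit, with the new angles behind it and the old angles ahead. The difficulty is that two circuits preparing almost the same state can carry unrelated information on their internal wires. Half of one need not fit half of the other.

We resolve this by depolarizing the wires that cross the wall. The output is then a product of two mixed states, one determined by each solution. An operator inequality shows that this product has fidelity $\Omega(4^{-w})$ with the target. We then show that the noise can be removed at no cost in fidelity, which gives a path of ordinary parameter settings.

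The sweep is modeled on cutwidth bounds for classical spin systems [12]. Robustness to noise has been used to connect minima of neural networks [13]. We also borrow the viewpoint of circuit cutting [14] and use the sinusoidal dependence of the loss on each angle [15].

### B. Lower bound on the valley floor

Given two parameter settings $\theta$ and $\theta'$, write

$$\Delta=\sqrt{F(\theta)+F(\theta')}-1. \tag{4}$$

**Theorem 1 (Area law for valleys, Informal).** Consider a dressed ansatz of cutwidth $w$ and any pure target. Any two points with $F(\theta)+F(\theta')>1$ are joined by a valley with floor $\Omega(4^{-w}\Delta^4)$, consisting of $O(4^wM)$ moves.

The proof is in Appendix B. Under Eq. (2), the warm start and any point at least as good have $\Delta^4>1/400$. At every iteration and for every Hamiltonian, the warm start is therefore joined to *every* better point by a valley with floor $\Omega(4^{-w})$. On a chain this floor is constant at constant depth, and inverse polynomial at logarithmic depth.

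If the ansatz represents the target exactly, we may take $F(\theta')=1$. For $w\in O(\log n)$, every point of inverse-polynomial fidelity is then joined to every global minimum by a fertile valley.

Neither hypothesis can be dropped.

*The threshold is sharp.* Take only single-qubit blocks, so that $w=0$, and the target $\sqrt x\,|0^n\rangle+\sqrt{1-x}\,|1^n\rangle$. The fidelities of $|0^n\rangle$ and $|1^n\rangle$ sum to one. Any path between them meets a product state of mean Hamming weight $n/2$. By the AM–GM inequality, its overlaps with both strings are at most $2^{-n/2}$, so $F\le2^{1-n}$ there.

*Dressing is needed.* Take $U=\prod_je^{-i\theta_jX_jX_{j+1}}$ on a ring, so that $w=2$, and the target $|0^n\rangle$. The overlap is $\prod_j\cos\theta_j+(-i)^n\prod_j\sin\theta_j$. Both $\theta_j\equiv0$ and $\theta_j\equiv\pi/2$ are exact solutions. Every path between them meets $\sum_j\sin^2\theta_j=n/2$, where $F\le2^{2-n}$. By Theorem 1, adding single-qubit rotations raises this floor to a constant.

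### C. Deep circuits with weak entangling gates

Trotter circuits and Hamiltonian variational ansätze can contain many gates with small angles, and counting wires is then wasteful. Suppose every multi-qubit block consists of its dressing followed by a rotation $e^{-i\theta_gZ\otimes Z}$. Other two-qubit Pauli rotations are obtained with fixed single-qubit gates. Order the qubits and define

$$J(\theta)=\max_j\sum_{g\text{ joins }\{1,\dots,j\}\text{ to its complement}}|\theta_g|. \tag{5}$$

**Theorem 2 (Area law in the entangling angle, Informal).** Consider a dressed ansatz of this form, of any depth, and any pure target. Any two points with $F(\theta)+F(\theta')>1$ are joined by a valley with floor $\Omega\big(e^{-5J(\theta)-5J(\theta')}\Delta^4\big)$.

The proof is in Appendix C. A Trotter circuit for time $t$ on a chain with bounded couplings has $J\in O(t)$, however many layers it uses. Note that the theorem needs a bound on $J$ at both endpoints. Closely related bounds are imposed during training in overhead-constrained circuit knitting [16].

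### D. Upper bound on the valley floor

The exponential dependence on cutwidth can be realized on any graph of bounded degree.

**Theorem 3 (The area law is tight, Informal).** For every connected graph $G$ of bounded degree, with cutwidth $c(G)$, there is a compression step with the following properties. Its ansatz is dressed and has $w\in O(c(G))$. The warm start has fidelity in $[15/16,1)$, and the global minimum has zero loss. Every path from the warm start to any better point passes through fidelity $2^{-\Omega(c(G))}$.

In Appendix D we prove this and embed the construction in a lattice. Together with Theorem 1, this determines the exponent.

**Corollary 1.** Fix $d$ and $p\ge8d+14$, and let $n$ and $D$ exceed suitable constants. Consider all dressed local ansätze of depth at most $D$ and all compression steps satisfying Eq. (2). In the worst case, the best valley from the warm start to a global minimum has floor

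$$2^{-\Theta(\min\{n,\;Dn^{1-1/d}\})}.$$

In this class, fertile valleys are therefore guaranteed exactly when $d=1$ and $D\in O(\log n)$.

The targets in Theorem 3 are products of states on at most four qubits. Low entanglement of the target alone thus does not guarantee a valley.

### E. The shot cost of a minimum jump

An optimizer need not move continuously, and it need not find a valley that exists. We therefore also consider an optimizer that knows the ansatz but accesses the target only through the loss. One shot at a point $\theta$ of its choice returns $1$ with probability $F(\theta)$. We count shots and do not bound classical computation. Let $\Lambda=\min\{n,D^d\}$ be the light-cone volume.

**Theorem 4 (Shots needed to reach the global minimum, Informal).** Consider a dressed local ansatz and a warm start whose loss is at most a fixed constant below $1/2$. For fixed $\epsilon>0$, a point with

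$$\mathcal L\le(1+\epsilon)\min_\theta\mathcal L(\theta)+\gamma$$

can be found with $\mathrm{poly}(n,1/\gamma)\,2^{O(\Lambda)}$ shots. Some instances require $2^{\Omega(\Lambda)}$ shots at constant accuracy.

The proof is in Appendix E. It uses the concentration of peaked shallow circuits on strings of low weight, an idea we take from Bravyi, Gosset and Liu [17]. Related results learn the closest product state or matrix product state from copies of the target [18, 19]. Here only the loss is measured.

In this model, a fertile valley is neither necessary nor sufficient for a polynomial shot cost. Two-dimensional circuits of constant depth can lack valleys, yet Theorem 4 locates their jumps with polynomially many shots. Conversely, its lower bound includes a staircase circuit of constant cutwidth that requires $2^{\Omega(n)}$ shots.

### F. Outlook on other fidelity losses

Theorems 1 and 2, and the upper bound in Theorem 4, assume no structure in the pure target. They therefore also cover imaginary time evolution and state compilation.

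Theorem 1 holds as well for the unitary-learning fidelity $|\mathrm{Tr}[U(\theta)^\dagger V]|^2/4^n$. Each input qubit is then maximally entangled with a reference qubit. The proof is unchanged if the reference is assigned to the same side of each cut as the first block on its partner.

## IV. Discussion

For dressed circuits, the worst-case barrier at a minimum jump is set by the size of a cut through the circuit. This suggests caution in extrapolating from small simulations. The guarantee is independent of system size on a shallow chain, whereas on a square lattice the floor can fall as $e^{-\Omega(\sqrt n)}$.

Circuits of logarithmic cutwidth can also be contracted efficiently as tensor networks [20]. Our results thus add to the known links between trainability guarantees and classical simulation [21], although our targets need not have efficient classical descriptions.

Several questions remain. The barriers in Theorem 3 use purpose-built gates, and typical jumps in a standard brickwork circuit may be easier. We have not shown that a practical local optimizer finds the valleys of Theorem 1. Our construction also needs independent angles, since shared angles cannot describe a domain wall.

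## Appendix A: Preliminaries

### 1. Noisy parameters

Represent the angle $\theta_i$ by the unit vector $z_i=(\cos2\theta_i,\sin2\theta_i)$. Its rotation acts as

$$\rho\mapsto\frac{1+z_{i,1}}2\rho+\frac{1-z_{i,1}}2\sigma_i\rho\sigma_i-\frac{iz_{i,2}}2[\sigma_i,\rho].$$

This map is affine in $z_i$. For $z_i$ inside the unit disk, it is a mixture of rotations. Hence $F$ extends to the product of $M$ disks, takes values in $[0,1]$, and is affine in each coordinate separately.

We call a coordinate *noisy* if $|z_i|<1$, and a point *pure* if it has no noisy coordinate. The value $z_i=0$ gives the channel $\rho\mapsto(\rho+\sigma_i\rho\sigma_i)/2$. Setting both dressing coordinates of a wire to zero therefore depolarizes it completely.

Suppose $z_i=t_iy_i+(1-t_i)u_i$ for every $i$, with $y_i,u_i$ in the disk and $t_i\in[0,1]$. Expanding and discarding nonnegative terms gives

$$F(z)\ge\Big(\prod_it_i\Big)F(y). \tag{A1}$$

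A *chain* of length $T$ is a sequence $z^0,\dots,z^T$ in which consecutive points differ in at most one coordinate. It has floor $f$ if $F\ge f$ at all its points.

**Lemma 1 (Removing noise).** Suppose a chain of length $T$ and floor $f$ has pure endpoints, and each of its points has at most $m$ noisy coordinates. Then its endpoints are joined by a valley with floor $f$ and at most $2^mT$ moves.

*Proof.* Fix a coordinate $i$. For each consecutive pair of points, we replace noisy $i$-th coordinates by unit vectors as follows.

If the two points differ in coordinate $i$, treat them separately. An affine function on a disk attains its maximum on the circle, so each replacement can be made without lowering $F$.

If the two points share a noisy $i$-th coordinate, let $g,g'\in\mathbb R^2$ be the gradients of $F$ in that coordinate at the two points. Choose a unit vector $u$ with $g\cdot u=0$ and $g'\cdot u\ge0$. Slide the shared coordinate along $u$ until it reaches the circle. Neither value of $F$ decreases.

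In both cases the new pair differs in at most one coordinate. Each point with a noisy $i$-th coordinate has received two replacements, one from each pair containing it. These differ only in coordinate $i$, so listing both gives a chain with floor $f$. No other coordinate has been altered.

Repeat this for every $i$. Each inner point of the original chain becomes at most $2^m$ pure points, and the endpoints are unchanged. The final chain has length at most $2^mT$.

Finally, with all other coordinates fixed, the set $\{F\ge f\}$ on a circle is its intersection with a half-plane or the whole circle. It is therefore connected. Each step of the final chain is thus realized by one move with $F\ge f$. ∎

**Lemma 2 (Joining nearby points).** Let $y,y'$ be points in the product of disks, and let $\delta_i=|y_i-y_i'|$. They are joined by a chain with floor

$$\min\{F(y),F(y')\}\prod_i(1+\delta_i/2)^{-1}.$$

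The chain changes each coordinate with $\delta_i>0$ twice, and changes no other coordinate.

*Proof.* For $\delta_i>0$, put $t_i=(1+\delta_i/2)^{-1}$ and $u_i=(y'_i-y_i)/\delta_i$. Then

$$z_i:=t_iy_i+(1-t_i)u_i=t_iy_i'-(1-t_i)u_i.$$

Change these coordinates one at a time from $y_i$ to $z_i$, and then one at a time from $z_i$ to $y_i'$. Apply Eq. (A1) with $y$ during the first phase and with $y'$ during the second. ∎

### 2. A gluing inequality

**Lemma 3.** Let $\phi,\psi,\psi'$ be unit vectors with

$$\Delta=\big(|\langle\psi|\phi\rangle|^2+|\langle\psi'|\phi\rangle|^2\big)^{1/2}-1>0.$$

If $A$ and $B$ commute and satisfy $A\ge|\psi'\rangle\langle\psi'|$ and $B\ge|\psi\rangle\langle\psi|$, then $\langle\phi|AB|\phi\rangle\ge\Delta^4$.

*Proof.* Work in a joint eigenbasis. Let $C=\min(A,B)$, let $P$ project onto the basis vectors where $A\ge B$, and let $Q=\mathbb 1-P$. Since $QAQ=QCQ$ and $PBP=PCP$, splitting $\phi=P\phi+Q\phi$ gives

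$$|\langle\psi'|\phi\rangle|\le\|P\phi\|+\|C^{1/2}Q\phi\|,\qquad|\langle\psi|\phi\rangle|\le\|Q\phi\|+\|C^{1/2}P\phi\|.$$

The triangle inequality in $\mathbb R^2$ yields $1+\Delta\le1+\langle\phi|C|\phi\rangle^{1/2}$. Therefore

$$\langle\phi|AB|\phi\rangle\ge\langle\phi|C^2|\phi\rangle\ge\langle\phi|C|\phi\rangle^2\ge\Delta^4.\qquad∎$$

### 3. Proof of Proposition 1

Let $a,b$ be the first two angles on one qubit. With all other angles fixed,

$$F=h\,(1+u\cdot m),\qquad m=(\sin2a\cos2b,\ \sin2a\sin2b,\ \cos2a),$$

where $h\ge0$ and the unit vector $u$ do not depend on $a,b$.

We first show that $\mathrm{Var}_{a,b}[u\cdot m]\in\Omega(r^4)$, uniformly in $u$ and in the center of the patch. After a rotation about the third axis, we may center $b$ at zero. Then $m_2$ is odd in $b$, so it has mean zero and is uncorrelated with $m_1$ and $m_3$.

Let $\alpha$ be uniform on $[-r,r]$, and put $s=\mathbb E\sin^22\alpha$ and $k=\mathbb E\cos2\alpha$. Since $r\le1/\sqrt2$, we have $s\le1/2$ and $k\ge1/2$. Taylor expansion gives $s\in\Omega(r^2)$ and $\mathrm{Var}[\cos2\alpha]\in\Omega(r^4)$. Now

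$$\mathrm{Var}[m_2]=\mathbb E[\sin^22a]\,s\ge s^2.$$

Averaging over $b$ first, and using that $\cos2\alpha$ and $\sin2\alpha$ are uncorrelated, gives

$$\mathrm{Var}[u_1m_1+u_3m_3]\ge(k^2u_1^2+u_3^2)\min\{s,\mathrm{Var}[\cos2\alpha]\}.$$

This proves the claim. The law of total variance then gives $\mathrm{Var}[F]\ge\Omega(r^4)(\mathbb Eh)^2$.

With $a,b$ at their central values we have $h\ge F/2$. Averaging any other angle replaces its central coordinate $y_i$ by $ty_i+(1-t)(-y_i)$, where $t=\mathbb E\cos^2\alpha\ge1-r^2/3$. By Eq. (A1),

$$\mathbb Eh\ge\tfrac12(1-r^2/3)^MF(\theta)\ge F(\theta)/3.\qquad∎$$

## Appendix B: Proof of the area law

**Theorem 1 (Area law for valleys, Formal).** Consider a dressed ansatz with $M$ angles, at most $p$ rotations per block and cutwidth $w$, and any pure target. If $F(\theta)+F(\theta')>1$, then $\theta$ and $\theta'$ are joined by a valley with floor $4^{-(w+p)}\Delta^4$ and at most $4^{w+p+1}M$ moves.

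*Proof.* **Cutting the circuit.** Partition the blocks into sets $L$ and $R$. Suppose $a$ wires run from $L$ to $R$ and $b$ wires run from $R$ to $L$, with $a+b\le w$. Assign each output qubit to the side of its last block, giving a factorization $\mathcal H_L\otimes\mathcal H_R$.

With the crossing wires left open, each side is itself a circuit of unitaries with some inputs fixed to $|0\rangle$. The two sides therefore define isometries

$$V_L:\mathbb C^{2^b}\to\mathcal H_L\otimes\mathbb C^{2^a},\qquad V_R:\mathbb C^{2^a}\to\mathcal H_R\otimes\mathbb C^{2^b}.$$

Put $|l_{xy}\rangle=(\mathbb 1\otimes\langle x|)V_L|y\rangle$ and $|r_{xy}\rangle=(\mathbb 1\otimes\langle y|)V_R|x\rangle$. Reconnecting the wires gives

$$|\psi\rangle=\sum_{x,y}|l_{xy}\rangle|r_{xy}\rangle,\qquad\sum_{x,y}\|l_{xy}\|^2=2^b,\qquad\sum_{x,y}\|r_{xy}\|^2=2^a.$$

If each crossing wire is instead completely depolarized, the output is $\rho_L\otimes\rho_R$, where

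$$\rho_L=2^{-b}\sum_{x,y}|l_{xy}\rangle\langle l_{xy}|,\qquad\rho_R=2^{-a}\sum_{x,y}|r_{xy}\rangle\langle r_{xy}|.$$

Each factor depends only on the angles on its own side. For every vector $v$, the Cauchy–Schwarz inequality gives

$$|\langle\psi|v\rangle|^2\le\sum_{x,y}\big\|(\langle l_{xy}|\otimes\mathbb 1)v\big\|^2\sum_{x,y}\|r_{xy}\|^2=2^{a+b}\langle v|\rho_L\otimes\mathbb 1|v\rangle.$$

The same holds with the sides exchanged, so

$$|\psi\rangle\langle\psi|\le2^w\rho_L\otimes\mathbb 1,\qquad|\psi\rangle\langle\psi|\le2^w\,\mathbb 1\otimes\rho_R. \tag{B1}$$

**Gluing two solutions.** Order the $N$ blocks so as to attain the cutwidth. For $0\le j\le N$, let $L$ consist of the first $j$ blocks. Define a point $h^j$ as follows. Dressing coordinates on crossing wires are zero. All other coordinates are taken from $\theta'$ in $L$ and from $\theta$ in $R$. Thus $h^0=\theta$ and $h^N=\theta'$.

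The output at $h^j$ is $\rho_L(\theta')\otimes\rho_R(\theta)$. By Eq. (B1), Lemma 3 applies to $A=2^w\rho_L(\theta')\otimes\mathbb 1$ and $B=2^w\,\mathbb 1\otimes\rho_R(\theta)$. Hence

$$F(h^j)=4^{-w}\langle\phi|AB|\phi\rangle\ge4^{-w}\Delta^4.$$

**Moving the wall.** The points $h^{j-1}$ and $h^j$ differ only in the coordinates of block $j$ and the dressing coordinates on its outgoing wires. A block acts on at most $p/2$ qubits, so there are at most $2p$ such coordinates. Since $\delta_i\le2$, Lemma 2 joins the two points by a chain with floor $4^{-(w+p)}\Delta^4$. Each point of this chain has at most $2w+2p$ noisy coordinates.

Every coordinate is involved for at most two values of $j$. The concatenated chain therefore has length at most $4M$. Lemma 1 completes the proof. ∎

## Appendix C: Weak entangling gates

**Theorem 2 (Area law in the entangling angle, Formal).** Consider a dressed ansatz as in Section III C and any pure target. Suppose $F(\theta)+F(\theta')>1$, and write $J=J(\theta)$ and $J'=J(\theta')$. The two points are joined by a valley with floor

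$$f=\tfrac1{15}\,e^{-5(J+J')}\Delta^4.$$

They are also joined by a valley with floor $f^{O(1)}$ and at most $Mf^{-O(1)}$ moves.

*Proof.* **Cutting the circuit.** Cut the ordered qubits into an initial segment $L$ and its complement. Expand each crossing gate as $\cos\theta_g\,\mathbb 1-i\sin\theta_g\,Z\otimes Z$. This gives $|\psi\rangle=\sum_sc_s|l_s\rangle|r_s\rangle$ with unit vectors $l_s,r_s$, and

$$\Gamma:=\sum_s|c_s|=\prod_g(|\cos\theta_g|+|\sin\theta_g|)\le e^{J}.$$

Put $\rho_L=\Gamma^{-1}\sum_s|c_s|\,|l_s\rangle\langle l_s|$. By Cauchy–Schwarz,

$$|\psi\rangle\langle\psi|\le\Gamma^2\rho_L\otimes\mathbb 1, \tag{C1}$$

and likewise for the other side.

The state $\rho_L$ is prepared by setting each crossing angle to zero and applying $Z$ on its leg in $L$, independently, with probability

$$q(\theta_g)=\frac{|\sin\theta_g|}{|\cos\theta_g|+|\sin\theta_g|}\le|\theta_g|.$$

This amounts to multiplying the coordinate of the preceding $Z$ rotation by $1-2q(\theta_g)$. We call this *dephasing the leg*.

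**Gluing two solutions.** For $1\le j\le n$, define $y^{j,-}$ and $y^{j,+}$ as follows.

- Gates entirely on qubits below $j$ take their angles from $\theta'$. Gates entirely on qubits above $j$ take them from $\theta$.
- Every other two-qubit gate $g$ has angle zero. Its leg is dephased with $q(\theta'_g)$ if it lies below $j$, and with $q(\theta_g)$ if it lies above $j$.
- The first two coordinates on qubit $j$ are zero. Its remaining single-qubit angles come from $\theta$ in $y^{j,-}$ and from $\theta'$ in $y^{j,+}$.

Qubit $j$ is decoupled and maximally mixed. Its remaining angles can therefore be changed one at a time, from $y^{j,-}$ to $y^{j,+}$, without affecting the output $\rho_{<j}(\theta')\otimes\frac{\mathbb 1}2\otimes\rho_{>j}(\theta)$. By Eq. (C1) and Lemma 3,

$$F(y^{j,\pm})\ge\tfrac12e^{-2(J+J')}\Delta^4.$$

Set $y^{0,+}=\theta$ and $y^{n+1,-}=\theta'$. These obey the same bound, since each has fidelity at least $F(\theta)+F(\theta')-1\ge\Delta$.

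**Moving the wall.** We bound $\sum_i\delta_i/2$ between $y^{j,+}$ and $y^{j+1,-}$.

- The first coordinates on qubits $j$ and $j+1$ contribute at most $2$.
- Gates from $j$ to lower qubits are switched on, and their lower legs stop being dephased. This contributes at most $2J'$.
- Gates from $j$ to higher qubits acquire a dephased leg at $j$. This contributes at most $J'$.
- The mirror-image changes at qubit $j+1$ contribute at most $3J$.

Lemma 2 thus loses at most a factor $e^{2+3(J+J')}$. Since $2e^2<15$, we obtain a chain with floor $f$. Lemma 1 gives the first claim.

**Shortening the valley.** Each coordinate changes a bounded number of times, so the chain has length $O(M)$. The estimates above also show that each of its points satisfies

$$\nu:=\sum_i(1-|z_i|)\in O(1+J+J')\subseteq O(\log(1/f)).$$

Write $z_i$ as a mixture of $z_i/|z_i|$ and its antipode, the latter with probability $(1-|z_i|)/2$. Use a fixed unit vector when $z_i=0$. Under independent sampling, the number $K$ of antipodes satisfies $\mathbb E2^K\le e^{\nu/2}$. Hence $\Pr[K>k]\le f/2$ for some $k\in O(\log(1/f))$.

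Since $F\le1$, some outcome has $K\le k$ and $F\ge f/2$. Choose one for each point of the chain. Consecutive choices are pure and differ in at most $2k+1$ coordinates. Lemmas 2 and 1 join them with floor $2^{-2k-2}f$ and at most $(4k+2)2^{2k+1}$ moves. ∎

## Appendix D: Tightness of the area law

For a graph $G=(V,E)$ and $S\subseteq V$, let $\partial S$ be the set of edges leaving $S$. The cutwidth $c(G)$ is the minimum, over vertex orderings, of the largest $|\partial S|$ over initial segments. The next lemma follows the monotonicity argument of Ref. [22].

**Lemma 4.** If $\emptyset=S_0,S_1,\dots,S_T=V$ and $|S_t\setminus S_{t-1}|\le1$ for all $t$, then $\max_t|\partial S_t|\ge c(G)$.

*Proof.* Call the maximum $k$. Among such sequences of length $T$ with all boundaries at most $k$, minimize $\sum_t|\partial S_t|$ and then $\sum_t|S_t|$.

Suppose $S_{t-1}\not\subseteq S_t$. Replacing $S_t$ by $S_{t-1}\cup S_t$ preserves the step condition, so minimality gives $|\partial(S_{t-1}\cup S_t)|\ge|\partial S_t|$. Submodularity of the cut function then gives $|\partial(S_{t-1}\cap S_t)|\le|\partial S_{t-1}|$. Replacing $S_{t-1}$ by this intersection also preserves the step condition, and contradicts minimality. The sequence is therefore increasing, so $c(G)\le k$. ∎

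**Theorem 3 (The area law is tight, Formal).** Let $G$ be a connected graph with at least one edge and maximum degree $\kappa$. There are a two-local Hamiltonian, a dressed ansatz and a point $\theta^*$ with the following properties. Blocks act on at most $2\kappa+1$ qubits, the depth is at most $\kappa+3$, and $w\le2c(G)+O(\kappa)$. For every $0<\delta t\le1/(4\sqrt{|E|})$:

1. $F(\theta^*)=\cos^{2|E|}\delta t\ge15/16$, and $\max F=1$.
2. Every continuous path from $\theta^*$ to a point of larger fidelity contains a point with $F\le e^{-c(G)/(20\kappa)}$.

*Proof.* **Construction.** Each vertex $v$ has a control qubit. Each edge $e$ has four qubits $a_e,a_e',b_e,b_e'$. The first layer applies CNOT blocks to $(a_e,a_e')$ and $(b_e,b_e')$. Then, for each $v$, one block applies CZ to $(a_e,b_e)$ for all $e\ni v$, controlled on qubit $v$. A proper vertex coloring arranges these blocks in $\kappa+1$ layers. The last layer consists of single-qubit blocks. The dressing angles are the only parameters.

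Group each CNOT block and each final block with the nearest vertex block along the wires. Each group meets $O(\kappa)$ wires, and the groups are joined by two wires per edge of $G$. Thus $w\le2c(G)+O(\kappa)$.

At $\theta^*$, the controls stay in $|0\rangle$ and each edge holds two Bell pairs, $|\Phi\rangle_{aa'}|\Phi\rangle_{bb'}$. Take $H=\sum_eY_{a_e}Z_{b_e}$. Then $F(\theta^*)=\cos^{2|E|}\delta t\ge1-|E|\delta t^2$.

To prepare the target exactly, rotate all controls to $|1\rangle$ and rotate them back at the end. Between the two CZ gates on each edge, apply $e^{-i\delta tY_a}$. This produces $\mathrm{CZ}\,e^{-i\delta tY_a}\,\mathrm{CZ}=e^{-i\delta tY_aZ_b}$, which proves part 1.

**Bounding the whole landscape.** We allow arbitrary single-qubit unitaries between the multi-qubit gates. Let $u_v$ and $u_v'$ act on control $v$ before and after its controlled gate. Expanding in the control values gives

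$$\langle\phi|\psi(\theta)\rangle=\sum_{s\in\{0,1\}^V}\prod_vg_v(s_v)\prod_{e=\{v,v'\}}f_e(s_v,s_{v'}),\qquad g_v(s)=\langle0|u'_v|s\rangle\langle s|u_v|0\rangle,$$

where $f_e$ is the overlap of the output with the target on edge $e$.

Clearly $|f_e(1,1)|\le1$. If both controls are zero, the edge state is a product across $aa'|bb'$. The target has Schmidt coefficients $\cos\delta t$ and $\sin\delta t$ across this cut, so $|f_e(0,0)|\le\cos\delta t$.

If the controls differ, exactly one CZ acts. The overlap of the edge state with $|\Phi\rangle|\Phi\rangle$ is then

$$\tfrac12\mathrm{Tr}[\mathrm{CZ}(A\otimes B)]=\tfrac12\sum_{i,j}(-1)^{ij}A_{ii}B_{jj}$$

for some matrices $A,B$ of unit Frobenius norm. Its modulus is at most $1/\sqrt2$. The target makes an angle $\delta t\le\pi/8$ with $|\Phi\rangle|\Phi\rangle$, so $|f_e|\le y:=\cos(\pi/8)$.

By Cauchy–Schwarz, $|g_v(0)|+|g_v(1)|\le1$. Define the continuous function

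$$p_v(\theta)=\tfrac12\big(1+|g_v(1)|-|g_v(0)|\big).$$

Then $|g_v(1)|\le p_v$ and $|g_v(0)|\le1-p_v$. For independent bits $s_v$ with means $p_v$, we obtain

$$\sqrt{F(\theta)}\le\mathbb E_s\prod_e|f_e(s_v,s_{v'})|. \tag{D1}$$

**Better points have all $p_v>1/2$.** Put $x=\sqrt{F(\theta^*)}\ge\sqrt{15/16}>(1+y)/2$. The product in Eq. (D1) is at most $x$ for the all-zero string and at most $1$ for the all-one string. Since $G$ is connected, it is at most $y$ for every other string.

Let $P_1$ be the probability of the all-one string, and $P_*$ that of a nonconstant string. If some $p_v\le1/2$, flipping that bit of the all-one string shows that $P_*\ge P_1$. Then

$$\sqrt F\le x+(1-x)P_1-(x-y)P_*\le x.$$

**Crossing the wall.** At $\theta^*$ every $p_v$ is zero. Sample a path to a better point so finely that each $p_v$ changes by at most $1/6$ between samples. The sets $\{v:p_v>1/2\}$ run from $\emptyset$ to $V$. Interpolate between consecutive sets one vertex at a time.

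By Lemma 4, one of the resulting sets $S$ has $|\partial S|\ge c(G)$. At the preceding sample, $p_v\ge1/3$ on $S$ and $p_v\le2/3$ outside $S$. Each edge of $\partial S$ then has unequal endpoint bits with probability at least $1/3$.

The edges of $\partial S$ form a bipartite graph, so they contain a matching of size at least $c(G)/\kappa$. The events on matched edges are independent. Since $(1-y)/3>1/40$, Eq. (D1) gives

$$\sqrt F\le\Big(1-\frac{1-y}3\Big)^{c(G)/\kappa}\le e^{-c(G)/(40\kappa)}.\qquad∎$$

*Proof of Corollary 1.* The lower bound on the floor follows from Theorem 1 and Eqs. (2) and (3).

For the upper bound we use two standard facts. For every sufficiently large even size there is a 3-regular graph $X$ with $|\partial S|\ge h\min\{|S|,|X|-|S|\}$ for all $S$, where $h>0$ is an absolute constant [23]. Also, any permutation of a $d$-dimensional grid with sides $O(b)$ can be implemented by $O(b)$ layers of nearest-neighbor swaps [24].

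Let $b$ be a sufficiently small constant multiple of $\min\{D,n^{1/d}\}$, rounded down. Place $\ell^d$ boxes of side $b$ in the lattice, where $\ell=\lfloor n^{1/d}/b\rfloor$. Let $G$ be the Cartesian product of $X$ with $d$ paths on $\ell$ vertices. Its degree is at most $2d+3$. Choose $|X|\in\Theta(b^d)$ so that each box can hold the qubits of one copy of $X$ and its incident edges.

Let $S$ contain half the vertices of $G$. On a path, the variance of the indicator of $S$ is at most the number of cut edges. On a copy of $X$, it is at most that number divided by $h|X|$. The Efron–Stein inequality therefore gives

$$\tfrac14\le O(\ell)\,|\partial S|/|V|.$$

Hence $c(G)\in\Omega(b^d\ell^{d-1})=\Omega(\min\{n,Dn^{1-1/d}\})$.

To implement one layer of the circuit of Theorem 3, divide the boxes into $3^d$ classes such that the neighborhoods of boxes in one class are disjoint. For each class in turn, use swaps to bring together the qubits of each block, apply the blocks, and swap back. The total depth is $O(b)$, which is at most $D$.

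Dressing the swaps only adds single-qubit unitaries, which the proof of Theorem 3 already allows. Unused qubits contribute factors of modulus at most one. Theorem 3, with $\delta t$ small enough to satisfy Eq. (2) as well, gives the claim. ∎

## Appendix E: Shot cost

**Theorem 4 (Shots needed to reach the global minimum, Formal).**

1. Fix $d$, $p$ and $\eta_0<1/2$. Consider a dressed local ansatz of depth $D$, an unknown pure target, and a given point with $\mathcal L(\theta^*)\le\eta_0$. Let $\epsilon,\gamma\in(0,1/2]$. With probability at least $2/3$, one can find $\hat\theta$ with $\mathcal L(\hat\theta)\le(1+\epsilon)\min\mathcal L+\gamma$ using $\tilde O(\gamma^{-2})\,(n2^\Lambda)^{O(\log(1/\epsilon))}$ shots.
2. For sufficiently large $n$ and $D$, there are a dressed local ansatz of depth at most $D$ and a family of compression steps with a common warm start, satisfying Eq. (2) and $\min\mathcal L=0$. Reaching loss $1/10$ with probability $2/3$, without being told the Hamiltonian, requires $2^{\Omega(\Lambda)}$ shots.

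*Proof of part 1.* Put $\eta_1=(\eta_0+1/2)/2$. We first describe one round, which starts from a known bound $\mathcal L(\theta^*)\le\eta\le\eta_1$. Implied constants depend only on $d$, $p$ and $\eta_0$. Define

$$\chi=U(\theta^*)^\dagger\phi,\qquad\xi(\theta)=U(\theta^*)^\dagger\psi(\theta).$$

Subscripts denote amplitudes in the computational basis, and we choose the phase so that $\chi_0>0$. Call $\theta$ a *candidate* if $|\xi_0(\theta)|\ge1-2\eta$. By the triangle inequality for angles between states, every global minimum is a candidate.

**Candidates are sparse.** Divide the lattice into cubic cells of side $O(D)$, large enough that cells which do not touch have disjoint past light cones in $U(\theta^*)^\dagger U(\theta)$. Each cell has $O(\Lambda)$ qubits. Color the cells with $2^d$ colors so that cells of one color do not touch.

Measure a candidate $\xi$ in the computational basis. Call a cell *excited* if its outcome is nonzero, and let $q_c$ be the probability of this event. These events are independent within a color, so for each color

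$$\sum_cq_c\le-\ln\prod_c(1-q_c)\le-\ln|\xi_0|^2\le C\eta.$$

More than $k$ cells of one color are thus excited with probability at most $(C\eta)^{k+1}/(k+1)!$. Let $\mathcal X$ be the set of strings with at most $K=2^dk$ excited cells, and let $\Pi$ project onto their span. For some $K\in O(\log(1/\epsilon))$, every candidate satisfies

$$\|(\mathbb 1-\Pi)\xi\|\le\epsilon\sqrt\eta. \tag{E1}$$

Moreover $|\mathcal X|\le(n2^\Lambda)^{O(K)}$, and each string in $\mathcal X$ has weight $O(K\Lambda)$.

**The loss reveals the relevant amplitudes.** By changing the first two angles on each qubit, we can prepare $U(\theta^*)|\pi\rangle$ for any product state $\pi$. A shot $Y$ then has mean $|\langle\pi|\chi\rangle|^2$.

Given $x\in\mathcal X$, prepare $(|0\rangle+\omega_j|1\rangle)/\sqrt2$ on its support and $|0\rangle$ elsewhere. Take the $\omega_j$ independent and uniform in $\{\pm1,\pm i\}$. Averaging over these phases gives

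$$\mathbb E\Big[2^{|x|}\,Y\prod_{j:x_j=1}\omega_j\Big]=\chi_0\chi_x.$$

By Hoeffding's inequality, $\eta^{-2}(n2^\Lambda)^{O(K)}\log(1/\beta)$ shots estimate all these numbers to within $\epsilon\eta/(10\sqrt{|\mathcal X|})$, except with probability $\beta$. Since $\chi_0^2>1/2$, they determine a vector $\hat\chi$ with $\|\hat\chi-\Pi\chi\|\in O(\epsilon\eta)$.

Using Eq. (E1) and $\|(\mathbb 1-\Pi)\chi\|\le\sqrt\eta$, every candidate satisfies

$$|\langle\hat\chi|\xi\rangle-\langle\chi|\xi\rangle|\in O(\epsilon\eta).$$

Maximizing $|\langle\hat\chi|\xi(\theta)\rangle|$ over candidates needs no further shots. It gives a point with loss at most $\min\mathcal L+O(\epsilon\eta)$.

**Repeating the round.** Rescale the accuracy so that the excess loss is at most $\epsilon'\eta$, where $\epsilon'=\min\{\epsilon/2,\eta_1-\eta_0\}$. Use each output as the next warm start. Its loss remains at most $\eta_1$.

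Before round $j$, estimate the current loss $\mathcal L_j$ to within $\gamma/4$. Let $\eta$ be the smaller of $\eta_1$ and the estimate plus $\gamma/2$. Then $\max\{\mathcal L_j,\gamma/2\}\le\eta\le\mathcal L_j+\gamma$, so

$$\mathcal L_{j+1}\le\min\mathcal L+\epsilon'(\mathcal L_j+\gamma).$$

Consequently $\mathcal L_j\le(\min\mathcal L+\epsilon'\gamma)/(1-\epsilon')+(\epsilon')^j$. Thus $O(\log(1/\gamma))$ rounds suffice, and a union bound controls the failure probability.

*Proof of part 2.* Use a tree of nearest-neighbor CNOT blocks, of depth at most $D-1$, to copy one qubit across a cube of $\Theta(\Lambda)$ sites. Follow it with blocks on $m\in\Theta(\Lambda)$ disjoint neighboring pairs in the cube, each tunable to the identity or to CNOT. Other qubits carry only single-qubit blocks. With all angles zero the output is $|0^n\rangle$, which is our warm start.

By rotating the first qubit and choosing the last layer, the ansatz prepares

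$$\cos(\tfrac12)|0^n\rangle-i\sin(\tfrac12)|x\rangle$$

for $2^m$ distinct nonzero strings $x$. This is the target for $H=\bigotimes_jX^{x_j}$ and $\delta t=1/2$.

For any queried state $\psi$, the fidelity $F_x$ differs from $F_{\rm ref}=\cos^2(\frac12)|\psi_0|^2$ by at most $2|\psi_x|$. For uniform $x$, we have $\mathbb E|\psi_x|\le2^{-m/2}$. Couple a run of $T$ shots to a reference run whose outcomes have mean $F_{\rm ref}$. The reference run is independent of $x$, and the two runs differ with probability at most $2T2^{-m/2}$.

An output with $F_x\ge9/10$ must have $|\psi_x|\ge1/16$. A fixed output satisfies this for at most $256$ strings. The average success probability is therefore at most $2T2^{-m/2}+256\cdot2^{-m}$, which forces $T\in\Omega(2^{m/2})$. ∎

For $d=1$ and $D=n$, the CNOT tree is a staircase, and ordering the blocks by position gives constant cutwidth. This is the example used in Section III E.
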